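# SHARP BLOCK RIP CONDITION FOR THE RECOVERY OF NON-STRICTLY BLOCK $k$-SPARSE SIGNALS BY $\ell_{2,p}-\alpha\ell_{2,q}$ MINIMIZATION WITH ARBITRARY PRIOR SUPPORT WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Wan gave a sufficient block restricted isometry condition for stable recovery by weighted $\ell_{2,p}-\alpha\ell_{2,q}$ minimization. We replace it by a condition $\delta_{s|\mathcal I}<\delta^*$. One variational formula for $\delta^*$ covers all $p,q,\alpha$, all weights and all orders $s\ge2$, provided that $\delta^*>1/\max\{2,\lfloor s/2\rfloor\}$. The new bound is never smaller than theirs, is strictly larger for $\alpha>0$, and lies within $2/s$ of the best possible bound. For $p<1$ and an explicit range of orders, it equals the best possible bound at every sufficiently large $k$. We also compute the term of order $k^{p/q-1}$ in the optimal bound. For some weights this term vanishes, while for others the subtracted norm causes an unavoidable loss.

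*Mathematics subject classification:* 94A12, 90C26.

*Key words:* Compressed sensing, Block restricted isometry property, Sharp threshold, Weighted $\ell_{2,p}-\alpha\ell_{2,q}$ minimization, Prior block support information.

## 1. Introduction

Compressed sensing seeks a signal $x\in\mathbb R^n$ from observations
$$y=Ax+\zeta,\tag{1.1}$$
where $A\in\mathbb R^{N\times n}$, $N<n$, and $\zeta$ is noise. Let $x$ consist of blocks $x[1],\dots,x[m]$ of lengths $\mathcal I=\{d_1,\dots,d_m\}$. It is block $k$-sparse if at most $k$ blocks are nonzero. We write $\|x\|_{2,\beta}$ for the $\ell_\beta$ (quasi-)norm of $(\|x[i]\|_2)_i$, and $\|x\|_{2,\beta,\mathrm w}$ for that of $(\mathrm w_i\|x[i]\|_2)_i$.

**Definition 1.1** ([5]). *The block restricted isometry constant (B-RIC) $\delta_{s|\mathcal I}$ of $A$ is the least $\delta\ge0$ such that $(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2$ for all block $s$-sparse $x$.*

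For $\ell_1$ minimization, the condition $\delta_{tk}<\sqrt{(t-1)/t}$ is asymptotically sharp for $t\ge4/3$ [2], and $\delta_{tk}<t/(4-t)$ is asymptotically sharp for $t<4/3$ [17]. Versions for blocks and for the LASSO appear in [10] and [19]. Sharp conditions for $\ell_p$ minimization at order $2k$ and certain lower orders appear in [18, 15].

For $\ell_1-\ell_2$ minimization, RIP conditions and a recovery characterization are given in [8] and [1]. Tran and Webster [14] showed that the $\ell_1$ null space property suffices for exact recovery by a large class of symmetric concave penalties, including $\ell_1-\ell_2$. Their theorem does not cover prior support weights, which break the symmetry. Sufficient conditions with such weights were obtained for $\ell_1$ in [13], for $\ell_p$ in [4, 6, 7, 9], and for $\ell_{2,1}-\ell_2$ in [16].

Liu and Wan [12] combined these methods in the problem
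$$\min_{x'}\big\{F(x'):\ y-Ax'\in\mathcal B\big\},\qquad F(x)=\|x\|_{2,p,\mathrm w}^p-\alpha\|x\|_{2,q,\mathrm w}^p,\tag{1.2}$$
where $\mathcal B$ describes the noise. Let $T_0$ index the $k$ largest blocks of $x$. Their weights obey the following hypothesis.

**(H)** The sets $\tilde T_1,\dots,\tilde T_L$ are disjoint, $|\tilde T_j|=\rho_jk$ and $|T_0\cap\tilde T_j|=\nu_j\rho_jk$. The weight is $w_j$ on $\tilde T_j$ and $1$ elsewhere, with $1=w_0\ge w_1\ge\dots\ge w_L\ge0$.

Put $k_j=|T_0\triangle\bigcup_{i\ge j}\tilde T_i|$ and $dk=\max\{k,k_1,\dots,k_L\}$, with $d=1$ if all weights equal $1$. Define $\sigma,\Lambda,\mu,g$ by
$$(\sigma k)^{1-\frac p2}=w_L^pk^{1-\frac p2}+\sum_{j=1}^L(w_{j-1}^p-w_j^p)k_j^{1-\frac p2},\qquad \Lambda=\sigma^{1-\frac p2}+\frac{2^{p/q}d^{1-p/2}\alpha}{(dk)^{1-p/q}-\alpha},$$
$$\mu=\max\{1,3-4d/t\},\qquad g=\sqrt{\mu^2p^2/4+1-p}-\mu p/2 .$$
For $p\le1\le q\le2$, $t>d$ and $(dk)^{1-p/q}>\alpha$, Theorem 3.1 of [12] gives stable recovery when $\delta_{tk|\mathcal I}<\delta_{\rm LW}$. Here $\delta_{\rm LW}$ is the positive root of
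$$(\delta^{-2}-1)(\delta^{-1}+\mu)^{\frac{2-2p}p}=p\,(g+\mu p)^{\frac{2-2p}p}\left[\frac{2\mu g+1+g^2}{(2-p)(t-d)}\right]^{\frac{2-p}p}\Lambda^{\frac2p}.\tag{1.3}$$

This bound sees the weights only through $\sigma$ and $d$, and it always charges for $\alpha>0$. It does not cover $t\le d$, and it has no matching counterexample. We address these four points by comparing an arbitrary matrix with matrices whose kernel is spanned by one vector with a flat tail. The comparison requires neither symmetry nor separability of the penalty.

Section 2 defines the new bound and states the lemmas. Section 3 contains the theorems, Section 4 evaluates them in examples, and Section 5 concludes. The proofs are in Appendices A–G.

## 2. Terminologies and Lemmas

Throughout, $0<p\le1$, $p\le q<\infty$, $0\le\alpha\le1$ and $(\alpha,q)\ne(1,p)$. This contains the parameter range of [12]. The weights $\mathrm w\in[0,1]^m$ are arbitrary unless (H) is mentioned.

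Fix an integer $s=tk\ge2$ and a set $S$ of $k\ge1$ block indices. Under (H) we take $S=T_0$. The vector $x_S$ keeps the blocks in $S$, and $x_{\max(s)}$ keeps the $s$ largest blocks. Products, powers, maxima and minima of vectors are entrywise. Set
$$r=\frac qp,\qquad \omega=\mathrm w^p,\qquad l=s-k,\qquad B=\sum_{i\notin S}(1-\omega_i),\qquad \delta_0(s)=\frac1{\max\{2,\lfloor s/2\rfloor\}}.$$

On nonnegative vectors, $\Phi(u)=\|u\|_1-\alpha\|u\|_r$ is nonnegative, concave and positively homogeneous. It satisfies
$$\Phi(u)+\Phi(v)\le\Phi(u+v)\le\Phi(u)+\|v\|_1,\tag{2.1}$$
so it is also nondecreasing. Hence $f(a)=\Phi(\omega a^p)$ is concave and nondecreasing, and $F(x)$ is the value of $f$ at the block norms of $x$. Writing $f(a)=f(a_S,a_{S^c})$, define for $z\in\mathbb R_+^S$ and $b\in\mathbb R_+^{S^c}$
$$\Gamma(z,b)=\inf_{\xi\in\mathbb R_+^S}\big\{f(\xi,b)-f(\xi+z,0)\big\}.$$

**Definition 2.1.** *A pair $(z,b)\in[1,\infty)^S\times[0,1]^{S^c}$ is admissible if $\Gamma(z,b)\le0$ and at most $s$ entries of $z$ exceed $1$. Put $Z(z)=\|z\|_2^2+l\ge s$ and*
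$$\theta=\sup_{(z,b)\ \mathrm{admissible}}\frac{(\|b\|_1-l)_+}{Z(z)},\qquad \delta^*=\frac1{1+2\theta}.\tag{2.2}$$
*Define $\theta^\circ$ and $\delta^\circ$ in the same way, with $b$ restricted to $\{0,1\}^{S^c}$.*

The first lemma is standard. For integer $M$ it is the polytope representation used by Cai and Zhang [2].

**Lemma 2.1.** *Every point of $\{b\in[0,1]^J:\|b\|_1=M\}$ is a convex combination of points of this set having at most one non-integer entry.*

The next lemma is the main tool.

**Lemma 2.2.** *Let $\delta_0(s)\le\delta<1$ and $\delta_{s|\mathcal I}\le\delta$. Suppose that $Ah=0$ and $h\ne0$, and put $a_i=\|h[i]\|_2$. Then there is $\lambda>0$, exceeded by fewer than $s$ of the $a_i$, such that*
$$\sum_{i=1}^m\min\Big\{\frac{a_i}\lambda,1\Big\}-s\ \ge\ \frac{1-\delta}{2\delta}\left[s+\sum_{i=1}^m\Big(\frac{a_i^2}{\lambda^2}-1\Big)_+\right].\tag{2.3}$$

**Lemma 2.3.**

(i) *$\Gamma$ is homogeneous of degree $p$ and nonincreasing in $z$. It is nondecreasing and concave in $b$.*

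(ii) *$\Gamma(z,b)\ge\Gamma(z,\kappa b)+(1-\kappa^p)f(0,b)$ for $0\le\kappa\le1$.*

(iii) *If $F(x+h)\le F(x)$ and $a_i=\|h[i]\|_2$, then $\Gamma(a_S,a_{S^c})\le2\|x_{S^c}\|_{2,p,\mathrm w}^p$.*

(iv) *If $\Gamma(z,b)\le0$ and $\lambda>1$, then $f(\xi,b)\le f(\xi+\lambda z,0)$ for some $\xi\ge0$.*

**Lemma 2.4.** *Put $u=\omega_Sz^p$ and $v=\omega_{S^c}b^p$.*

(i) *$\|v\|_1-\|u\|_1-\alpha(\|v\|_r-\|u\|_r)_+\le\Gamma(z,b)\le\Phi(v)-\Phi(u)$. In particular, $\Gamma(z,b)\ge\Phi(v)-\|u\|_1$.*

(ii) *If $q>p$, $j\in S$ and $\omega_j>0$, then $\Gamma(z,b)\le\|v\|_1-\|u\|_1+u_j$.*

(iii) *If $(z,b)$ is admissible, then $\|b\|_1-B\le\|v\|_1\le\max\{k,\|u\|_1\}$.*

Several ingredients have earlier sources. The proof of Lemma 2.2 refines the cancellation argument of [2]. Clipping and merging the entries outside the support is used in [14]. Counterexamples built from projections go back to [3, 2]. The link between robustness and perturbation of the kernel is studied in [11].

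## 3. Main Results

We begin with $\ell_2$-bounded noise. Given $\delta$ with $\delta_{s|\mathcal I}<\delta<\delta^*$, define
$$\vartheta=\frac{1-\delta}{2\delta}>\theta,\qquad \kappa=\frac{1+\theta}{1+\vartheta},\qquad \gamma=\sqrt{1+\delta}-\sqrt{1+\delta_{s|\mathcal I}},\qquad M_0=l+\vartheta s,$$
$$\vartheta_1=\min\Big\{\vartheta,\frac{M_0}s\Big\},\qquad \chi=\min\Big\{\frac{\Phi(\omega_{S^c}b)}{M_0}:\ b\in[0,1]^{S^c},\ \|b\|_1=M_0\Big\}.$$
We set $\chi=1$ if there is no such $b$. Appendix C shows that $M_0>0$ and $0<\chi\le1$.

**Theorem 3.1.** *Suppose that $\delta^*>\delta_0(s)$ and*
$$\delta_{s|\mathcal I}<\delta^*.\tag{3.1}$$
*Fix $\delta\in(\delta_{s|\mathcal I},\delta^*)$ with $\delta\ge\delta_0(s)$. Whenever $F(\hat x)\le F(x)$ and $\beta\in[p,2]$,*
$$\|\hat x-x\|_{2,\beta}\le C_1s^{\frac1\beta-\frac12}\|A(\hat x-x)\|_2+C_2s^{\frac1\beta-\frac1p}\|x_{S^c}\|_{2,p,\mathrm w},\tag{3.2}$$
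*where $D=1+\vartheta+(1+1/\chi)\max\{1,k/s\}$ and*
$$C_1=\frac{2^{1/p-1}D^{1/p}}\gamma,\qquad C_2=2^{\frac1p-1}\left[\frac2\chi+\frac{2D}{(1-\kappa^p)\chi\vartheta_1}\right]^{\frac1p}.$$
*In particular, let $\|\zeta\|_2\le\epsilon\le\varepsilon$ in (1.1). Then every minimizer $\hat x$ of $F$ subject to $\|y-Ax'\|_2\le\varepsilon$ satisfies (3.2) with $\|A(\hat x-x)\|_2$ replaced by $\varepsilon+\epsilon$.*

Taking $S=T_0$ and $\beta=q\le2$ gives an estimate of the form in [12, Theorem 3.1]. The two bounds on the B-RIC compare as follows.

**Proposition 3.1.** *Under the assumptions accompanying (1.3), $\delta^*\ge\delta_{\rm LW}$. The inequality is strict if $\alpha>0$.*

**Remark 3.1.** Lemma 2.4(iii) gives $\|b\|_1\le B+\|z\|_2^2$ for admissible pairs, so $\theta\le1+(B-2l)_+/s$. Thus, for any fixed $t>0$ and fixed data in (H), the requirement $\delta^*>\delta_0(s)$ holds for large $k$. In the range $t>d$ of [12], we have $B\le dk<s$ and $l>0$. Then $\delta^*>1/5$, and the requirement holds for all $s\ge10$.

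**Remark 3.2.** The indicator of the zero weights outside $S$, paired with $z=\mathbf 1$, is admissible. Hence there are at most $l+\theta s$ such weights. Let $\omega_+$ be the least positive entry of $\omega$, and put $\Omega=\omega_+(\vartheta-\theta)s$. Every $b$ in the definition of $\chi$ has $\|\omega_{S^c}b\|_1\ge\Omega$, so $\chi\ge(\Omega-\alpha\Omega^{1/r})/M_0$ when $\Omega\ge1$. Therefore $C_1$ and $C_2$ stay bounded as $k\to\infty$ if $p,q,\alpha,t,\omega_+,\delta$ are fixed and the gaps $\delta^*-\delta$ and $\delta-\delta_{s|\mathcal I}$ are bounded below.

For $s\ge k$, one scalar equation gives a simpler sufficient condition. Suppose that $\omega_S\ne0$. Let $\bar\theta$ be the unique positive root of
$$\sum_{i\in S}\max_{z_i\ge1}\big(\omega_iz_i^p-\bar\theta z_i^2\big)=(1+\bar\theta)l-B.\tag{3.3}$$
The root exists because the left side decreases continuously from $+\infty$ to $-\infty$. The maxima are attained at
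$$\bar z_i=\max\big\{1,(p\omega_i/(2\bar\theta))^{1/(2-p)}\big\}.$$

**Corollary 3.1.** *If $s\ge k$ and $\omega_S\neq0$, then $\theta\le\bar\theta+\alpha k^{p/q}/s$. If moreover $s\ge2k+B$, then $\theta\le\bar\theta$ for all $\alpha$ and $q$.*

We turn to sharpness. Let $\delta^{\rm opt}$ be the largest $\delta\in[0,1]$ with the following property: whenever $\delta_{s|\mathcal I}<\delta$, every $x$ supported in $S$ is the unique minimizer of $F$ on $\{x':Ax'=Ax\}$.

**Theorem 3.2.** *For all parameters and weights, $\delta^*\le\delta^\circ\le\delta^*+2/s$. For each $\delta\in(\delta^\circ,1)$ there are $A\in\mathbb R^{(n-1)\times n}$ with $\delta_{s|\mathcal I}\le\delta$, a signal $x$ with block support $S$, and $x'\ne x$, such that $Ax'=Ax$ and $F(x')\le F(x)$. Consequently, if $\delta^*>\delta_0(s)$, then*
$$\delta^*\le\delta^{\rm opt}\le\delta^\circ\le\delta^*+\frac2s.$$

The next theorem closes this gap for $p<1$ in an explicit range and identifies the effect of $\alpha$. Put
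$$\bar u=\omega_S\bar z^p,\qquad \bar M=\|\bar u\|_1+B,\qquad B_r=\sum_{i\notin S}(1-\omega_i^r),$$
$$\bar\delta=\frac1{1+2\bar\theta},\qquad c=k^{1-\frac1r}\,\frac{(\bar M-B_r)^{1/r}-\|\bar u\|_r}{Z(\bar z)}.\tag{3.4}$$
For fixed $p,q,t$ and fixed data in (H), the numbers $\bar\delta$ and $c$ do not depend on $k$.

**Theorem 3.3.** *Fix $p<q$, $\alpha$, $t$ and the data $(w_j,\rho_j,\nu_j)$ in (H). Let $k\to\infty$ through values for which all cardinalities are integers, with $m/k\to\infty$. Assume that $\omega_S\ne0$ and*
$$l\ge|\{i\notin S:\omega_i<1\}|.\tag{3.5}$$

(i) *Each of $\delta^*$, $\delta^{\rm opt}$ and $\delta^\circ$ equals*
$$\bar\delta-2\alpha\,c_+\,\bar\delta^{\,2}\,k^{p/q-1}+o(k^{p/q-1}).$$

(ii) *Assume also that $\bar z\ne\mathbf 1$. If $p<1$, then $\delta^{\rm opt}=\delta^*=\delta^\circ$ for all sufficiently large $k$. If $p=1$, then $\delta^{\rm opt}=\delta^*+O(k^{-2})$.*

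*Both (3.5) and $\bar z\ne\mathbf 1$ hold whenever $t\ge d+1$.*

**Remark 3.3.** Remark 3.4 of [12] obtains a benefit from the weights when the accuracies $\nu_j$ exceed $1/2$. Less is needed. Let $\bar z_{(j)}$ be the value of $\bar z$ on $S\cap\tilde T_j$. The left side of (3.3) minus its right side decreases in $\bar\theta$, and its derivative in $w_j^p$ is $\rho_jk[\nu_j\bar z_{(j)}^p-(1-\nu_j)]$. Thus a small decrease of $w_j>0$ raises the limit $\bar\delta$ whenever $\nu_j>1/(1+\bar z_{(j)}^p)$. This level is below $1/2$ if $\bar z_{(j)}>1$.

The same condition handles the other two noise settings of [12].

**Theorem 3.4.** *Assume the hypotheses of Theorem 3.1 and $\|A^\top\zeta\|_{2,\infty}\le\epsilon\le\varepsilon$. Every minimizer $\hat x$ of $F$ subject to $\|A^\top(y-Ax')\|_{2,\infty}\le\varepsilon$ satisfies*
$$\|\hat x-x\|_{2,\beta}\le C_1^2s^{\frac1\beta}(\varepsilon+\epsilon)+2C_2s^{\frac1\beta-\frac1p}\|x_{S^c}\|_{2,p,\mathrm w},\qquad \beta\in[p,2].$$
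*If $\|\cdot\|_\infty$ replaces $\|\cdot\|_{2,\infty}$ in both noise bounds, the estimate holds with its first term multiplied by $\sqrt{\max_id_i}$.*

## 4. Numerical Examples

The values below are evaluations of (1.3), (3.3) and (3.4). No simulation is involved.

**Example 4.1.** Let $L=1$, $\rho_1=1$, $\nu_1=1/2$ and $w_1^p=1/2$. Then $d=\sigma=1$, so (1.3) gives no credit to the prior information. Table 4.1 lists the limits as $k\to\infty$, which do not depend on $\alpha$ or on $q>p$. In the first two rows, $\delta^*$ is exactly optimal for all large $k$.

Table 4.1: Limiting bounds on $\delta_{tk|\mathcal I}$.

| $p$ | $t$ | $\lim\delta_{\rm LW}$ | $\lim\delta^*=\lim\delta^{\rm opt}$ |
|---|---|---|---|
| 1/2 | 2 | 0.858 | 0.883 |
| 1/2 | 3 | 0.971 | 0.987 |
| 1 | 2 | 0.707 | 0.746 |
| 1 | 3 | 0.816 | 0.860 |

**Example 4.2.** Let $L=1$, $\rho_1=\nu_1=1$, $w_1=1/2$, $p=1$, $q=2$ and $t=5/4$. Then $\bar\theta=(\sqrt2-1)/2$, $\bar z_i=(\sqrt2+1)/2$ and $c\approx0.1015$. Hence
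$$\delta^{\rm opt}=\frac1{\sqrt2}-\frac{c\,\alpha}{\sqrt k}+o(k^{-1/2}),\qquad \delta_{\rm LW}=\frac1{\sqrt2}-\frac{\alpha}{\sqrt k}+O(k^{-1}).$$
Here the subtracted norm does lower the optimal bound. The true loss is about one tenth of the loss in (1.3).

## 5. Conclusions

Formula (2.2) gives a stable recovery condition for (1.2) with arbitrary weights, in three noise settings. It is within $2/s$ of optimal, and it is exactly optimal for $p<1$ in the setting of Theorem 3.3(ii). The sign of $c$ decides whether the subtracted norm causes a loss of order $k^{p/q-1}$.

Some questions remain. The case $\delta^*\le\delta_0(s)$ is not covered, although within the range of [12] it can occur only for $s\le9$. In the cases not settled exactly by Theorem 3.3(ii), we do not locate $\delta^{\rm opt}$ inside $[\delta^*,\delta^\circ]$. The constants $C_1$ and $C_2$ have not been optimized.

## Appendix A

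Symbols introduced in an appendix are local to it.

*Proof of Lemma 2.2.* Order the blocks so that $a_1\ge\dots\ge a_m$. Since $\delta<1$, we have $a_{s+1}>0$. Write $h[i]=a_i\upsilon_i$ with unit vectors $\upsilon_i$. Let $\tilde A$ have columns $A[i]\upsilon_i$, where $A[i]$ is the $i$th column block of $A$. Then $\tilde Aa=0$. Put
$$\tau=\frac{2\delta}{1+\delta},\qquad Q(y)=\|y\|_2^2-\frac{\|\tilde Ay\|_2^2}{1+\delta}\quad(y\in\mathbb R^m).$$
Every $s$-sparse $y$ satisfies $0\le Q(y)\le\tau\|y\|_2^2$. For $t_1,t_2\ge0$, not both zero, we have the identity
$$Q(y)+t_1t_2Q(\Delta)=\frac{t_2Q(y+t_1\Delta)+t_1Q(y-t_2\Delta)}{t_1+t_2}.\tag{A.1}$$

**Step 1: choice of $\lambda$.** Set $a_0=\infty$. For $j=1,\dots,s$ in turn, first lower $\lambda$ from $a_{j-1}$ to $a_j$, keeping $\pi=\tau a_j/(2\lambda)$. Then keep $\lambda=a_j$ and raise $\pi$ from $\tau/2$ to $1$. Along this path the quantity
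$$j-1+\pi+\frac{\tau}{2\lambda}\sum_{i>j}a_i$$
moves continuously from $0$ to a value above $s$. Stop where it equals $s$. If $\pi=1$ there, regard the point as the start of the next stage. Thus $0<\pi<1$.

Rescale $h$ so that $\lambda=1$. Then $a_{j-1}\ge1\ge a_j$ and $\pi\ge\tau a_j/2$, with equality in the latter unless $a_j=1$. Put
$$K=s-j+1,\qquad a'=\sum_{i<j}a_ie_i,\qquad X=\|a'\|_2^2\ge s-K,\qquad b=\frac\tau2\sum_{i>j}a_ie_i.$$
We have $0\le b\le1/2$ and $\|b\|_1=K-\pi$. The left side of (2.3) is $a_j+2(K-\pi)/\tau-K$, and its right side is $(1-\tau)(X+K)/\tau$. Since either $a_j=1$ or $2\pi=\tau a_j$, inequality (2.3) is equivalent to
$$(1-\tau)X+a_j(2\pi-\tau a_j)\le K.\tag{A.2}$$

For $0\le\rho\le\pi$ define
$$y_+=a'+\rho e_j+b,\qquad y_-=(1-\tau)a'+(\rho-\tau a_j)e_j-b.$$
Since $y_+-y_-=\tau a\in\ker\tilde A$,
$$Q(y_+)-Q(y_-)=\tau\big[(2-\tau)X+a_j(2\rho-\tau a_j)\big].\tag{A.3}$$
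With $a',a_j,\rho$ fixed, the left side is an affine function of $b$. To bound it above, we may therefore replace $b$ by the terms of a convex decomposition of $b$.

**Step 2: a first decomposition.** Take $\rho=\min\{\pi,\tau a_j\}$ and $\rho'=\tau a_j-\rho\in[0,\rho]$. By Lemma 2.1, $b$ is a convex combination of vectors $\mathbf 1_T+(1-\pi)e_i$ supported after $j$, with $|T|=K-1$ and $i\notin T$. Replace $b$ by one of them and put $\Delta=e_j-e_i$.

The vectors $y_++(1-\pi)\Delta$ and $y_+-\rho\Delta$ are $s$-sparse, with squared norm $X+K-1+(1+\rho-\pi)^2$. The vectors $y_-+\rho'\Delta$ and $y_--(1-\pi)\Delta$ are also $s$-sparse. By (A.1),
$$Q(y_+)+\rho(1-\pi)Q(\Delta)\le\tau\big[X+K-1+(1+\rho-\pi)^2\big],\qquad Q(y_-)+\rho'(1-\pi)Q(\Delta)\ge0.$$
As $s\ge2$, we have $Q(\Delta)\ge0$. Subtracting, averaging over the decomposition and using (A.3), we obtain
$$(1-\tau)X+a_j(2\rho-\tau a_j)\le K-1+(1+\rho-\pi)^2.\tag{A.4}$$
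If $\pi\le\tau a_j$, this is (A.2).

Otherwise $a_j=1$ and $\rho=\tau<\pi$. Then (A.4) and $X\ge s-K$ give
$$(1-\tau)(s-K-1)<K-1.$$
This forces $K\ge2$. If $K\delta<1$, then $1-\tau>(K-1)/(K+1)$, and hence $s\le2K+1$. It follows that $\delta<1/K\le\delta_0(s)$, a contradiction. So $K\delta\ge1$, which is equivalent to
$$2(1-\tau)\le\tau(K-1).\tag{A.5}$$

**Step 3: the remaining case.** Now $a_j=1$, $\pi>\tau$, $K\ge2$, and (A.5) holds. Take $\rho=\pi$, and put $\eta=\pi-\tau$ and $V=\pi(1-\pi)$. Since $b\le1/2<(K-\pi)/K$, Lemma 2.1 writes $b$ as a convex combination of vectors $(K-\pi)\bar e$, where $\bar e=\mathbf 1_T/K$, $|T|=K$ and $T$ lies after $j$. Replace $b$ by one of them, and set
$$\Delta=e_j-\bar e,\qquad W=\frac1K\sum_{i\in T}Q(e_i-\bar e)\ge0.$$

The vectors $y_+-\pi\Delta$ and $y_++(1-\pi)\Delta-(e_i-\bar e)$, $i\in T$, are $s$-sparse with squared norm $X+K$. Averaging over $i$ and applying (A.1) gives
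$$Q(y_+)+VQ(\Delta)\le\tau(X+K)-\pi W.\tag{A.6}$$
Put $R=K-\pi+V/\eta$. The vector $y_--\eta\Delta$ vanishes at $j$, and
$$y_-+\frac V\eta\Delta+\frac R{K-1}(e_i-\bar e)$$
vanishes at $i\in T$. All these vectors are $s$-sparse, so the same argument gives
$$Q(y_-)+VQ(\Delta)\ge-\frac{\eta^2R^2}{(\eta^2+V)(K-1)^2}\,W.\tag{A.7}$$

Let $P=(1-\pi)(\pi+\eta)$. Then $\eta R=\eta(K-1)+P$ and $\pi(\eta^2+V)=\eta^2+\tau P$. By $P\le2(1-\pi)$ and (A.5),
$$2\eta(K-1)+P\le2(1-\tau)(K-1)\le\tau(K-1)^2.$$
Hence $\eta^2R^2\le\pi(\eta^2+V)(K-1)^2$. Subtracting (A.7) from (A.6) now yields $Q(y_+)-Q(y_-)\le\tau(X+K)$. Averaging over the decomposition and using (A.3) proves (A.2). □

## Appendix B

*Proof of Lemma 2.3.* Part (i) follows from the corresponding properties of $f$, since an infimum of concave functions is concave. By (2.1), $f(\xi,b)\ge f(\xi,\kappa b)+(1-\kappa^p)f(0,b)$, which gives (ii).

For (iii), put $\hat x=x+h$, $E=\|x_{S^c}\|_{2,p,\mathrm w}$ and $\xi_i=\|\hat x[i]\|_2$ for $i\in S$. On $S$ we have $\|x[i]\|_2\le\xi_i+a_i$. Outside $S$ we have $a_i^p\le\|\hat x[i]\|_2^p+\|x[i]\|_2^p$. Monotonicity and (2.1) give
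$$f(\xi,a_{S^c})\le F(\hat x)+E^p\le F(x)+E^p\le f(\xi+a_S,0)+2E^p.$$

For (iv), take $\xi=0$ if $f(0,b)=0$. Otherwise (i) and (ii) give $\Gamma(\lambda z,b)=\lambda^p\Gamma(z,b/\lambda)<0$. □

*Proof of Lemma 2.4.* (i) The choice $\xi=0$ gives the upper bound. For any $\xi$, put $\psi=\omega_S\xi^p$. Then $f(\xi+z,0)\le\Phi(\psi+u)$, so
$$f(\xi,b)-f(\xi+z,0)\ge\|v\|_1-\|u\|_1+\alpha\Big[\|\psi+u\|_r-\big(\|\psi\|_r^r+\|v\|_r^r\big)^{1/r}\Big].$$
Since $\|\psi+u\|_r^r\ge\|\psi\|_r^r+\|u\|_r^r$, the bracket is at least $-(\|v\|_r-\|u\|_r)_+$.

(ii) Take $\xi=\lambda e_j$ and let $\lambda\to\infty$. Since $r>1$,
$$f(\xi,b)=(1-\alpha)\omega_j\lambda^p+\|v\|_1+o(1),$$
$$f(\xi+z,0)=(1-\alpha)\omega_j(\lambda+z_j)^p+\|u\|_1-u_j+o(1).$$
Subtraction gives the claim.

(iii) We have $\|v\|_1\ge\sum_{i\notin S}\omega_ib_i\ge\|b\|_1-B$. Suppose that $\|v\|_1>\max\{k,\|u\|_1\}$. Since $v\le1$ and $\|u\|_r\ge k^{1/r-1}\|u\|_1$,
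$$\Phi(v)\ge\|v\|_1\big(1-\alpha\|v\|_1^{1/r-1}\big)>\|u\|_1\big(1-\alpha k^{1/r-1}\big)\ge\Phi(u).$$
The lower bound in (i) equals $\min\{\|v\|_1-\|u\|_1,\ \Phi(v)-\Phi(u)\}$. It is therefore positive, contrary to admissibility. □

## Appendix C

*Proof of Theorem 3.1.* The pair $(\mathbf 1,0)$ is admissible, so $\theta\ge-l/s$ and $M_0>0$. Clearly $\chi\le1$.

Suppose that $\Phi(\omega_{S^c}b)=0$ for some $b$ in the definition of $\chi$. Then either $\omega_{S^c}b=0$, or $\alpha=1$ and this vector has one nonzero entry. In both cases $f(0,b)=0$, so $(\mathbf 1,b)$ is admissible and $\theta\ge\vartheta$. This is false, and therefore $\chi>0$. By homogeneity,
$$\Phi(\omega_{S^c}\psi)\ge\chi\|\psi\|_1\quad\text{if }\psi\ge0\text{ and }\|\psi\|_1\ge M_0\|\psi\|_\infty.\tag{C.1}$$

Put $h=\hat x-x$, $a_i=\|h[i]\|_2$, $E=\|x_{S^c}\|_{2,p,\mathrm w}$ and $G=s^{1/p-1/2}\|h_{\max(s)}\|_2$.

**Step 1: the largest blocks.** We claim that
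$$G^p\le\frac{s^{1-p/2}}{\gamma^p}\|Ah\|_2^p+\frac{2E^p}{(1-\kappa^p)\chi\vartheta_1}.\tag{C.2}$$
This is immediate if $\|Ah\|_2\ge\gamma\|h\|_2$. Otherwise, $A'=A-Ahh^\top/\|h\|_2^2$ annihilates $h$ and differs from $A$ by at most $\gamma$ in operator norm. Since $\gamma\le\sqrt{1-\delta_{s|\mathcal I}}-\sqrt{1-\delta}$, the B-RIC of $A'$ is at most $\delta$.

Apply Lemma 2.2 to $A'$. Let $Z_h$ be the bracket in (2.3), and put
$$z=\max\{a_S/\lambda,1\},\qquad b=\min\{a_{S^c}/\lambda,1\}.$$
Fewer than $s$ entries of $z$ exceed $1$. Moreover,
$$Z_h\ge Z(z)\ge s,\qquad \lambda^2Z_h\ge\|h_{\max(s)}\|_2^2,\qquad \|b\|_1\ge l+\vartheta Z_h\ge\max\{M_0,\vartheta_1Z_h\}.$$
Since $Z_h>l$, we have $\kappa(l+\vartheta Z_h)>l+\theta Z_h$. Thus $\|\kappa b\|_1-l>\theta Z(z)$, and (2.2) forces $\Gamma(z,\kappa b)>0$. Lemma 2.3, the inequality $b^p\ge b$ and (C.1) give
$$2E^p\ge\Gamma(a_S,a_{S^c})\ge\lambda^p\Gamma(z,b)\ge(1-\kappa^p)\lambda^pf(0,b)\ge(1-\kappa^p)\chi\vartheta_1\lambda^pZ_h.$$
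Finally, $\lambda^pZ_h=Z_h^{1-p/2}(\lambda^2Z_h)^{p/2}\ge G^p$. This proves (C.2).

**Step 2: the other blocks.** Let $J$ index the $s$ largest entries of $a$, and put $\varrho=\max\{1,k/s\}$. Then $\|a_J\|_p^p\le G^p$, $\|a_S\|_p^p\le\varrho G^p$, and $a_i^p\le G^p/s$ outside $J$.

Let $\psi$ equal $a^p$ on $S^c\setminus J$ and zero elsewhere. Either $\|\psi\|_1\le M_0G^p/s\le(1+\vartheta)G^p$, or (C.1) applies. In the second case, Lemmas 2.3(iii) and 2.4(i) give
$$\chi\|\psi\|_1\le f(0,a_{S^c})\le2E^p+\varrho G^p.$$
In both cases,
$$G^p+\|a_{J^c}\|_p^p\le R^p:=DG^p+2E^p/\chi.$$
Hence $\|a\|_p\le R$ and
$$\|a\|_2^2\le s^{1-2/p}G^{2-p}\big(G^p+\|a_{J^c}\|_p^p\big)\le s^{1-2/p}R^2.$$
Hölder's inequality yields $\|a\|_\beta\le s^{1/\beta-1/p}R$. Inserting (C.2) and using convexity of the power $1/p$ proves (3.2).

For the last assertion, $x$ is feasible. Thus $F(\hat x)\le F(x)$ and $\|Ah\|_2\le\varepsilon+\epsilon$. □

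## Appendix D

*Proof of Proposition 3.1.* Put $K=dk$ and $U_\lambda=\{i:\omega_i\le\lambda\}$ for $0<\lambda<1$. Then
$$|S\triangle U_\lambda|\le K,\qquad \int_0^1|S\triangle U_\lambda|^{1-p/2}\,d\lambda=(\sigma k)^{1-p/2}.$$
For every $a\ge0$,
$$\sum_{i\in S}\omega_ia_i^p+\sum_{i\notin S}(1-\omega_i)a_i^p=\int_0^1\sum_{i\in S\triangle U_\lambda}a_i^p\,d\lambda.\tag{D.1}$$

Let $a=(z,b)$ be admissible. Put $X=\|z\|_2^2+K-k$, $Y=\sum_ib_i^p\ge\|b\|_1$ and $P=K^{1-p/2}X^{p/2}\ge K$. The squares of any $K$ entries of $a$ sum to at most $X$. Lemma 2.4(i), (D.1) and Hölder's inequality give
$$Y\le(\sigma k)^{1-p/2}X^{p/2}+\alpha Y^{1/r}\le P+\alpha Y^{1/r}.$$
It follows that $Y^{1/r}\le P/(K^{1-1/r}-\alpha)$. This is immediate for $Y\le K$, and for $Y\ge K$ it follows from $Y\ge K^{1-1/r}Y^{1/r}$.

Thus $Y\le\Lambda'k^{1-p/2}X^{p/2}$, where $\Lambda'$ is $\Lambda$ without the factor $2^{p/q}$. Put $C=\Lambda(t-d)^{p/2-1}$ and $X=\eta(t-d)k$. Since $l\ge(t-d)k$ and $Z(z)=X+(t-d)k$,
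$$\theta\le\frac{\Lambda'}\Lambda\,\sup_{\eta>0}\frac{C\eta^{p/2}-1}{\eta+1}.\tag{D.2}$$

Now let $\delta=\delta_{\rm LW}$. Using $g^2+\mu pg=1-p$, equation (1.3) becomes
$$p^pC^2=(\delta^{-2}-1)^p\left(\frac{\delta^{-1}+\mu}{g+\mu p}\right)^{2-2p}\left(\frac p{1-g^2}\right)^{2-p}.$$
As $\mu\ge1$, we have $g\le1-p$, $p/(1-g^2)\le1/(2-p)$ and $\delta^{-1}+\mu\le(\delta^{-1}+1)(1+\mu)/2$. For $p<1$ we also have
$$\frac{1+\mu}{2(g+\mu p)}\cdot\frac p{1-g^2}=\frac{1+g-p}{2(1-p)(1+g)}\le\frac1{2-p}.$$
For $p=1$ this last estimate is not needed. With $\vartheta=(1-\delta)/(2\delta)$, we conclude that
$$C\le\Big(\frac{2\vartheta}p\Big)^{p/2}\Big(\frac{2+2\vartheta}{2-p}\Big)^{1-p/2}.$$
The weighted arithmetic–geometric mean inequality gives $C\eta^{p/2}\le\vartheta\eta+1+\vartheta$. By (D.2), $\theta\le\vartheta\Lambda'/\Lambda$. Since $\Lambda'\le\Lambda$, strictly when $\alpha>0$, the claim follows. □

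*Proof of Corollary 3.1.* By (3.3), $\|u\|_1+B-l\le\bar\theta Z(z)$ for all $z\ge1$. For an admissible pair, Lemma 2.4(iii) shows that $\|v\|_1\le\|u\|_1$ or $\|v\|_1\le k$. In the latter case, Lemma 2.4(i) gives $\|v\|_1\le\|u\|_1+\alpha k^{1/r}$. Together with $\|b\|_1\le\|v\|_1+B$, this proves the first claim.

If $s\ge2k+B$ and $\|b\|_1>l$, then $\|v\|_1>k$. Only the former case can then occur. □

## Appendix E

*Proof of Theorem 3.2.* Let $(z,b)$ be admissible. By Lemma 2.1 and concavity of $\Gamma(z,\cdot)$, we can preserve admissibility and $\|b\|_1$ while leaving at most one non-integer entry in $b$. Setting that entry to zero preserves admissibility and lowers $\|b\|_1$ by less than $1$. Hence $\theta^\circ\le\theta\le\theta^\circ+1/s$, and so $\delta^*\le\delta^\circ\le\delta^*+2/s$.

Let $\delta^\circ<\delta<1$ and $\vartheta=(1-\delta)/(2\delta)$. Choose an admissible pair with binary $b$ and $\|b\|_1-l>\vartheta Z(z)$. The vector $(z,b)$ has more than $s$ entries that are at least $1$, and at most $s$ entries above $1$. Its $s$ largest squares therefore sum to $Z(z)$, and the remaining squares sum to $\|b\|_1-l$.

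For $\lambda>1$, take $\xi$ from Lemma 2.3(iv). With unit vectors $\upsilon_i\in\mathbb R^{d_i}$, define
$$x[i]=\begin{cases}(\xi_i+\lambda z_i)\upsilon_i,&i\in S,\\0,&i\notin S,\end{cases}\qquad x'[i]=\begin{cases}\xi_i\upsilon_i,&i\in S,\\b_i\upsilon_i,&i\notin S.\end{cases}$$
Then $F(x')\le F(x)$, and $h=x'-x$ has block norms $(\lambda z,b)$. For $\lambda$ close to $1$, we have $\|h\|_2^2>(1+\vartheta)\|h_{\max(s)}\|_2^2$.

Let the rows of $A/\sqrt{1+\delta}$ be an orthonormal basis of $h^\perp$. Then $Ax'=Ax$. For every block $s$-sparse unit vector $\psi$,
$$1+\delta\ge\|A\psi\|_2^2=(1+\delta)\Big(1-\frac{\langle\psi,h\rangle^2}{\|h\|_2^2}\Big)\ge\frac{(1+\delta)\vartheta}{1+\vartheta}=1-\delta.$$
This proves $\delta^{\rm opt}\le\delta^\circ$. When $\delta^*>\delta_0(s)$, Theorem 3.1 gives $\delta^{\rm opt}\ge\delta^*$. □

## Appendix F

*Proof of Theorem 3.3.* All implied constants depend only on the fixed data. We use $u,v$ as in Lemma 2.4 and write $\bar Z=Z(\bar z)$. By (3.5), $B\le B_r\le l$. Equation (3.3) gives $\bar M=l+\bar\theta\bar Z$. Strong concavity of the functions maximized in (3.3) gives
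$$\|u\|_1+B-l\le\bar\theta Z(z)-\bar\theta\|z-\bar z\|_2^2\qquad(z\ge1).\tag{F.1}$$

**Step 1: a lower bound.** For an integer $M\ge l$, let $b^M$ be the indicator of $M$ smallest weights outside $S$. By (3.5), the corresponding $v$ has $\|v\|_1=M-B$ and $\|v\|_r^r=M-B_r$.

Lemma 2.4(ii) shows that $(\bar z,b^M)$ is admissible for $M=\lfloor\bar M-\|\bar u\|_\infty\rfloor$. If $\alpha c>0$, take instead $M=\lfloor\bar M+\alpha ck^{1/r-1}\bar Z\rfloor$. For large $k$ we have $M\ge\bar M$, so
$$\Phi(v)-\Phi(\bar u)=M-\bar M-\alpha\big[(M-B_r)^{1/r}-\|\bar u\|_r\big]\le0.$$
This pair is admissible by Lemma 2.4(i). In all cases,
$$\theta^\circ\ge\bar\theta+\alpha c_+k^{1/r-1}-O(1/k).\tag{F.2}$$

**Step 2: nearly extremal pairs.** Since $s\ge k$, the restriction on the number of entries of $z$ above $1$ is void. By Lemma 2.3(iv), both suprema in Definition 2.1 may be computed over pairs such that, for some $\xi\ge0$,
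$$f(\xi,b)\le f(\xi+z,0),\qquad \|b\|_1-l\ge(\theta^\circ-1/k)Z(z).\tag{F.3}$$
For such a pair put $u'=\omega_S((\xi+z)^p-\xi^p)\le u$. By (2.1),
$$\|v\|_1-\|v\|_1^{1/r}\le\Phi(v)\le\|u'\|_1\le\sqrt{kZ(z)}.$$
For large $k$, (F.2) and (F.3) also give $\|v\|_1\ge\|b\|_1-l\ge\bar\theta Z(z)/2$. Since $r>1$, it follows that $Z(z)=O(k)$ and $\|v\|_1=O(k)$. Now (F.1) yields
$$\bar\theta Z(z)-O(1)\le\|b\|_1-l\le\bar\theta Z(z)-\bar\theta\|z-\bar z\|_2^2-\|u-u'\|_1+O(k^{1/r}).$$
Uniformly over these pairs, therefore,
$$\|z-\bar z\|_2^2+\|u-u'\|_1=o(k).\tag{F.4}$$
Consequently $Z(z)=\bar Z+o(k)$, $\|b\|_1=\bar M+o(k)$ and $\|u-\bar u\|_1=o(k)$.

**Step 3: proof of (i).** When computing $\theta^\circ$, we may take $b=b^M$, because $\Phi$ is symmetric and nondecreasing. By Step 2,
$$\|v\|_r=(\bar M-B_r)^{1/r}+o(k^{1/r}).$$
The entries of $\bar u$ are bounded, so $\|u\|_r\ge\|\min\{u,\bar u\}\|_r\ge\|\bar u\|_r-o(k^{1/r})$. Lemma 2.4(i) and (F.1) give
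$$M-l\le\bar\theta Z(z)+\alpha c_+k^{1/r-1}\bar Z+o(k^{1/r}).$$
With (F.2) and $0\le\theta-\theta^\circ\le1/s$, this shows that both $\theta$ and $\theta^\circ$ equal $\bar\theta+\alpha c_+k^{1/r-1}+o(k^{1/r-1})$. In particular $\delta^*>\delta_0(s)$ for large $k$, and Theorem 3.2 gives (i).

**Step 4: proof of (ii).** As in Appendix E, it suffices to consider pairs satisfying (F.3) with $b=\mathbf 1_T+\phi e_{i_0}$, where $i_0\notin T$ and $0<\phi<1$. We round $\phi$ in both directions and compensate by changing $z$.

Let $\omega_*$ be the largest entry of $\omega_S$, and let $z_*>1$ be the corresponding entry of $\bar z$. This weight occurs on a fixed positive proportion of $S$. Put $a=\xi+z$. All but $o(k)$ of these indices satisfy
$$\frac{1+z_*}2\le z_i\le2z_*,\qquad a_i^{p-1}\ge(1+2z_*)^{p-1},\qquad \Big(\frac{\omega_ia_i^p}{\|\omega_Sa^p\|_r}\Big)^{r-1}\le\frac12.\tag{F.5}$$
The first property follows from (F.4). The second is trivial for $p=1$. For $p<1$ it follows from the first and (F.4), since $\xi_i\ge1$ implies $u_i-u_i'\ge\omega_*(2-2^p)$. The third fails for at most $2^{r/(r-1)}$ indices.

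Let $I$ be the set of these indices satisfying (F.5), and define
$$G(\eta)=f(a+\eta\mathbf 1_I,0),\qquad X(\eta)=Z(z+\eta\mathbf 1_I).$$
The partial derivatives of $f(\cdot,0)$ are
$$p\,\omega_ia_i^{p-1}\Big[1-\alpha\Big(\frac{\omega_ia_i^p}{\|\omega_Sa^p\|_r}\Big)^{r-1}\Big].$$
By (F.5) and $a\ge1$, both $G'(0)$ and $X'(0)$ are of order $k$. For small $\eta$, both derivatives change by a factor $1+O(|\eta|)$. Put $P=X'(0)/G'(0)=O(1)$. For every $\Delta\in[-1,1]$ there is then $\eta=O(1/k)$ with $z+\eta\mathbf 1_I\ge1$ and
$$G(\eta)-G(0)=\Delta,\qquad X(\eta)-X(0)=(1+O(1/k))P\Delta.\tag{F.6}$$

The function $Y\mapsto f(\xi,\mathbf 1_T+Y^{1/p}e_{i_0})$ is concave, nondecreasing and $1$-Lipschitz on $[0,1]$. Let $H\in[0,1]$ be a supergradient at $Y=\phi^p$. Obtain $z_-$ and $z_+$ from (F.6) with $\Delta=-\phi^pH$ and $\Delta=(1-\phi^p)H$, respectively. Using the same $\xi$, we see that $(z_-,\mathbf 1_T)$ and $(z_+,\mathbf 1_T+e_{i_0})$ are admissible. Hence
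$$\|b\|_1-l\le\theta^\circ\big[(1-\phi)Z(z_-)+\phi Z(z_+)\big].$$
Concavity of the $p$th power gives $\phi(1-\phi^p)\le p(1-\phi)\phi^p$. By (F.6), the bracket is therefore at most
$$Z(z)+PH(1-\phi)\phi^p\big(p-1+O(1/k)\big).$$
If $p<1$ and $k$ is large, this is at most $Z(z)$, so $\theta=\theta^\circ$. If $p=1$, it is at most $Z(z)+O(1/k)$, so $\theta\le\theta^\circ+O(k^{-2})$. Theorem 3.2 gives (ii).

Finally, let $t\ge d+1$, so that $l\ge dk$. For $\lambda$ near $1$, the set in (3.5) lies in the set $S\triangle U_\lambda$ of Appendix D. This proves (3.5). Identity (D.1) with $a=\mathbf 1$ gives $\|\omega_S\|_1+B\le dk\le l$. Since $\|\bar u\|_1+B=l+\bar\theta\bar Z>l$, we must have $\bar z\ne\mathbf 1$. □

## Appendix G

*Proof of Theorem 3.4.* The signal $x$ is feasible, so (3.2) applies to $h=\hat x-x$. Put $Y=\|Ah\|_2$, $H=\|A^\top Ah\|_{2,\infty}$ and $E=C_2s^{1/2-1/p}\|x_{S^c}\|_{2,p,\mathrm w}$. With $\beta=1$ we obtain
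$$Y^2\le H\|h\|_{2,1}\le\sqrt s\,H(C_1Y+E).$$
Thus $Y\le C_1\sqrt s\,H+E/C_1$. Insert this in (3.2). It remains to note that $H\le\varepsilon+\epsilon$ in the first noise setting and $H\le\sqrt{\max_id_i}\,(\varepsilon+\epsilon)$ in the second. □
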